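# Distributed Minimum Error Entropy Learning under Arbitrary Noise: Four Labels per Node Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum error entropy (MEE) principle is intended for noise on which least squares fails. The existing theory of distributed MEE (DMEE), however, requires all nodes to share one light-tailed distribution and recovers only the least squares rate. In this paper the noise is an arbitrary array of real numbers, independent of the inputs. Each node may have its own offset and noise level, and all but a vanishing fraction of the nodes may be useless. We prove that with four labels per node, suitable DMEE algorithms compete with an oracle that knows the noise level of every node. A one-round algorithm satisfies an oracle inequality for every finite hypothesis class. A one-pass algorithm, running in nearly linear time, attains the oracle's minimax rate on Hölder classes, up to a constant factor, for every list of noise levels. With unlabeled data it extends to kernel and linear regression. With three labels per node, every estimator loses an unbounded factor. With two, consistency can be impossible although the oracle converges at a polynomial rate. The analysis rests on averaging over the permutations of four inputs and on the subharmonicity of the local error entropy.

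**Keywords:** information theoretic learning, minimum error entropy, distributed method, heterogeneous noise, oracle inequality

## 1. Introduction

The MEE principle fits a regression function by making the distribution of its errors as concentrated as possible (Principe, 2010). It is used because it tolerates outliers, heavy tails and skewness. Its learning theory was developed by Hu et al. (2013) and Fan et al. (2016), and distributed versions were analyzed by Hu et al. (2020) and Guo, Hu and Wu (2020).

Guo, Hu and Wu consider data that must remain with their owners. They show that, given enough unlabeled inputs, a bounded number of labels per node suffices for the usual rate of kernel regression. Their proof lets the bandwidth grow until MEE is a small perturbation of least squares. All nodes sample from one distribution satisfying a Bernstein moment condition. The theory therefore shows that DMEE matches least squares where least squares already works.

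Decentralized data are seldom of this kind. Laboratories, sensors and annotators differ in calibration and accuracy, and the reliable ones may be a small minority. If the noise levels were known, one would weight the nodes by their precisions. A node with a few labels cannot estimate its noise distribution, and its residuals mix noise with the error of the current fit. We ask whether the oracle's accuracy is nevertheless attainable with no model for the noise, and how many labels per node this takes.

There are three main contributions. First, four labels per node give an oracle inequality for arbitrary finite hypothesis classes and arbitrary noise, in which each node is weighted by the precision of its *realized* noise. Second, although the entropy is not convex, a single pass over the nodes attains the oracle's minimax rate on Hölder classes for every list of noise levels. The same algorithm gives learning rates for kernel and linear regression. Third, no estimator matches the oracle with three labels per node, or with two.

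Section 2 defines the algorithms and states the results, and Section 3 compares them with earlier work. Sections 4 and 5 analyze the two algorithms. Section 6 proves the lower bounds.

## 2. Backgrounds and main results

There are $k$ nodes. Node $l$ holds $m$ labeled examples

$$y_{l,i}=g^*(x_{l,i})+\epsilon_{l,i},\qquad i=1,\dots,m, \tag{1}$$

and all inputs are drawn independently from a distribution $\rho_{\mathcal X}$ on $\mathcal X$. The only assumption on the noise is that **the array $(\epsilon_{l,i})$ is independent of the inputs**. We condition on this array and regard it as deterministic. No centering, symmetry, moments or mutual independence are required. We take $m=4$ unless stated otherwise. A node with more labels can split them into groups of four.

Since a node may add a constant to its labels, $g^*$ is identifiable only up to a constant. Write $f_g(x,u)=g(x)-g(u)$. As in Guo, Hu and Wu (2020), the target is $f_\rho=f_{g^*}$. Errors are measured in the supremum norm or in the norm $\|\cdot\|_\rho$ of $L^2(\rho_{\mathcal X}\times\rho_{\mathcal X})$. Note that $\|f_g\|_\rho^2=2\operatorname{Var}g(X)$.

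Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the space $V$ of vectors with sum zero, and let $|\cdot|$ be the Euclidean norm. The centered noise and the centered error vector of node $l$ are

$$\nu_l=\Pi\epsilon_l,\qquad z_l(g)=\Pi\big(y_{l,i}-g(x_{l,i})\big)_{i}=\nu_l+U_l(g),$$

where $U_l(g)=\Pi((g^*-g)(x_{l,i}))_i$. We use the *local error entropy*

$$H_h(z)=\tfrac12\log(h^2+|z|^2),\qquad z\in V. \tag{2}$$

Up to an additive constant, this is the entropy of a Gaussian with the same variance as the Parzen estimate of the error density, for a window of variance $h^2/4$. It is also a mixture over bandwidths of Parzen criteria, because

$$H_h(z)=\int_0^\infty\big(e^{-t}-e^{-th^2}e^{-t|z|^2}\big)\frac{dt}{2t},\qquad e^{-t|z|^2}=\sqrt{\frac{4t}{\pi}}\int_{\mathbb R}\prod_{i=1}^4e^{-t(u-z_i)^2}du .$$

The last integral is proportional to a Parzen estimate of the information potential $\int p^4$ of the error density $p$. The quadratic MEE criterion uses $\int p^2$.

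For a list $\sigma=(\sigma_1,\dots,\sigma_k)$ of nonnegative noise levels, put

$$\Phi_\sigma(t)=\sum_{l=1}^k\frac{t^2}{t^2+\sigma_l^2},\qquad t>0. \tag{3}$$

This nondecreasing function is the effective number of nodes at resolution $t$. We write $\Phi$ for $\Phi_\sigma$ when $\sigma$ is the realized list $|\nu|=(|\nu_1|,\dots,|\nu_k|)$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $k$, the noise, or the confidence parameter $\delta\in(0,1)$.

### 2.1. Convergence of one-round DMEE

For $h\ge0$ and $z,z'\in V$ define, with the convention $0/0=0$,

$$\Gamma(z,z')=\frac{|z|^2-|z'|^2}{|z|^2+|z'|^2+|z-z'|^2+2h^2}. \tag{4}$$

This equals $\tanh(H_{h'}(z)-H_{h'}(z'))$, where $h'^2=h^2+|z-z'|^2/2$. Two hypotheses are thus compared by their entropies, at a bandwidth set by their disagreement.

**Definition 2.1** *Let $\mathcal H$ be a finite set of functions. Node $l$ sends the numbers $\Gamma(z_l(g),z_l(g'))$ for $g,g'\in\mathcal H$. One-round DMEE outputs*

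$$\hat g\in\arg\min_{g\in\mathcal H}\max_{g'\in\mathcal H}\Lambda(g,g'),\qquad \Lambda(g,g')=\sum_{l=1}^k\Gamma(z_l(g),z_l(g')).$$

For a fixed function $g$, let

$$\mathcal D(g)=\sum_{l=1}^k\mathbb E\,\frac{|U_l(g)|^2}{|U_l(g)|^2+|\nu_l|^2+h^2}.$$

This is the squared error with the oracle weights $(|\nu_l|^2+h^2)^{-1}$, with each node's contribution smoothly capped at one.

**Theorem 2.2** *There is an absolute constant $C$ such that, for every $g^*$, every noise array and every $h\geq 0$, with probability at least $1-\delta$,*

$$\mathcal D(\hat g)\le C\Big(\min_{g\in\mathcal H}\mathcal D(g)+\log\frac{|\mathcal H|}{\delta}+k_0\Big). \tag{5}$$

*Here an adversary who sees all the data may replace the data of $k_0\ge 0$ nodes. The bound remains true if the input vectors of the nodes are merely independent and each is exchangeable.*

The last sentence allows a different input distribution on every node, and also fixed inputs taken in random order. With $h=0$ the algorithm has no tuning parameter.

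**Corollary 2.3** *In model (1), for $h>0$, with probability at least $1-\delta$,*

$$\big\|\min\{|f_{\hat g}-f_\rho|,h\}\big\|_\rho^2\le C\min_{g\in\mathcal H}\|f_g-f_\rho\|_\rho^2+C\,\frac{\log(|\mathcal H|/\delta)+k_0}{\sum_l(h^2+|\nu_l|^2)^{-1}}.$$

If $g^*$ and the hypotheses are bounded by $h/4$, the truncation on the left has no effect.

### 2.2. Convergence of one-pass DMEE with fully supervised data

We now give an efficient algorithm. Define

$$w(z)=\frac1{h^2+|z|^2},\qquad \psi(z)=w(z)z,\qquad a(z)=\frac{3h^2+|z|^2}{(h^2+|z|^2)^2}. \tag{6}$$

Then $\psi$ and $a$ are the gradient and the Laplacian of $H_h$ on $V$, and $w\le a\le 3w$.

The algorithm works in stages $t=0,1,\dots$, each of which halves an error bound $\tau_t=2^{-t}\tau_0$. Stage $t$ is specified by numbers $\kappa_t,N_t\ge1$, a family of $M_t$ feature maps $\varphi$ from $\mathcal X$ into separable Hilbert spaces, and an update rule. For a large constant $A\ge2$, set

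$$h_t=A\kappa_t\tau_t,\quad B_t=\frac{A^2N_t}{\tau_t^2},\quad \delta_t=\frac{\delta}{2(t+1)(t+2)},\quad J_t=\Big\lceil3\log\frac{2M_t}{\delta_t}\Big\rceil, \tag{7}$$

and $n_t=J_tB_th_t^2=A^4\kappa_t^2N_tJ_t$.

**Definition 2.4** *One-pass DMEE starts from $g_0=0$ and visits each node once, in uniformly random order. Stage $t$ proceeds as follows, with $h=h_t$.*

1. *A visited node computes $z=z_l(g_t)$. It sends $w(z)$, $a(z)$ and, for each $\varphi$, the vector $\xi_l=\sum_{i=1}^4\psi_i(z)\varphi(x_{l,i})$.*
2. *Consecutive nodes form a batch, which closes as soon as its values of $w$ sum to at least $B_t$. The batch estimate is $\sum_l\xi_l/\sum_la(z_l(g_t))$, with both sums over the batch.*
3. *After $J_t$ batches, the server takes for each $\varphi$ a median $\hat\theta_\varphi$ of the batch estimates. This is a batch estimate that minimizes the radius of a ball around it containing more than half of them. The update rule then gives $g_{t+1}$.*

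*When the nodes run out, the output $\hat g$ is the last iterate computed.*

No parameter depends on the noise. Since $w\le h^{-2}$, a completed stage uses at least $n_t$ nodes.

Let $\mathcal X=[0,1]^d$, and let $\rho_{\mathcal X}$ have an unknown density between $1/c_X$ and $c_X$. Let $\mathcal C^\beta$ be the unit Hölder ball of order $\beta>0$, whose members are bounded by one, and put $\gamma=d/\beta$. In this setting constants, including $A$, may depend on $\beta,d,c_X$.

Take $\tau_0=2$ and $\kappa_t=1$. Stage $t$ uses the coarsest dyadic partition into equal cubes of side at most $(\tau_t/A)^{1/\beta}$, and $N_t=M_t$ is the number of cubes. For a cube $Q$, let $v_Q$ be the vector of monomials of degree less than $\beta$ in the coordinates that map $Q$ onto $[0,1]^d$, extended by zero outside $Q$. The features and the update are

$$\varphi_Q=\frac{M_t\,v_Q}{2c_X\sup|v_Q|},\qquad g_{t+1}=g_t+\sum_Qv_Q^\top\hat G_Q^{-1}\hat\theta_{\varphi_Q}.$$

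Here $\hat G_Q$ is the average of $\varphi_Q(x_{l,1})v_Q(x_{l,1})^\top$ over the first $\lceil n_t\rceil$ nodes of the stage, which send this matrix too. A pseudoinverse is used if $\hat G_Q$ is singular. Each node touches at most four cubes and sends $O(1)$ numbers. The total cost is $O(k\log(2k/\delta))$ arithmetic operations.

Define, with $\inf\emptyset=1$,

$$\tau(\sigma)=\inf\big\{t\in(0,1]:\ \Phi_\sigma(t)\ge t^{-\gamma}\log(e/t)\big\}. \tag{8}$$

**Theorem 2.5** *For every $g^*\in\mathcal C^\beta$ and every noise array, with probability at least $1-\delta$,*

$$\|f_{\hat g}-f_\rho\|_\infty\le C\,\tau(|\nu|)\,\log^{1/\gamma}(e/\delta).$$

For example, if $n\ge 2$ unknown nodes have $|\nu_l|\le1$, the rate is $(\log n/n)^{\beta/(2\beta+d)}$ or better. If $n$ unknown nodes are noiseless apart from their offsets, it is $(\log n/n)^{\beta/d}$ or better. Both statements hold however many other nodes there are and whatever noise they carry.

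### 2.3. Convergence of one-pass DMEE with semi-supervised data

Let $\mathcal H_K$ be a separable reproducing kernel Hilbert space on $\mathcal X$ with $\mathbb EK(X,X)<\infty$. Define the covariance operator $L$ by $\langle f,Lg\rangle_K=\operatorname{Cov}(f(X),g(X))$, and assume $\|L\|\le1$. Write

$$\|g\|_\lambda^2=\langle g,(L+\lambda I)g\rangle_K,\qquad \mathcal N(\lambda)=\operatorname{Trace}\big((L+\lambda I)^{-1}L\big),\qquad \bar g=g-\mathbb Eg(X).$$

We impose the regularity condition

$$g^*=L^{r-1/2}u^*,\qquad \|u^*\|_K\le R,\qquad \tfrac12\le r\le1. \tag{9}$$

Take $\tau_0=2R$, $\lambda_t=(\tau_t/(8R))^{1/r}$ and $N_t\ge\max\{1,\mathcal N(\lambda_t)\}$. Choose $\kappa_t\geq 1$ so that

$$\mathbb E[\bar f(X)^2\bar g(X)^2]\le\kappa_t^2\operatorname{Var}(f(X))\,\|g\|_{\lambda_t}^2\qquad\text{for all }f,g\in\mathcal H_K. \tag{10}$$

If $K(x,x)\le1$, then $\kappa_t=2\lambda_t^{-1/2}$ always works, because $|\bar g|\le2\|g\|_K$. If $\mathbb E\bar g^4\le\kappa^2(\mathbb E\bar g^2)^2$ for all $g$, then $\kappa_t=\kappa$ works, by the Cauchy–Schwarz inequality.

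Unlabeled data serve only to supply self-adjoint operators $S_t$, independent of the labeled data, with

$$0.9(L+\lambda_tI)\preceq S_t\preceq1.1(L+\lambda_tI). \tag{11}$$

This is needed only for the finitely many stages with $n_0+\dots+n_t\le k$. It holds with high probability when $S_t-\lambda_tI$ is the empirical covariance of a large enough unlabeled sample. Each stage has one feature map:

$$\varphi(x)=(2S_t)^{-1/2}K(x,\cdot),\qquad g_{t+1}=g_t+S_t^{-1}\big((2S_t)^{1/2}\hat\theta_\varphi-\lambda_tg_t\big).$$

**Theorem 2.6** *Assume (9)–(11). There are absolute constants $A$ and $c$ such that the following holds for every noise array. If the integer $T\ge 0$ satisfies*

$$\sum_{t<T}\frac{\kappa_t^2N_t}{\Phi(\kappa_t\tau_t)}\le\frac{c}{\log(e(T+1)/\delta)}, \tag{12}$$

*then $\|f_{\hat g}-f_\rho\|_\rho\le\sqrt2\,\tau_T$ with probability at least $1-\delta$.*

**Corollary 2.7** *Assume (9) and (11). Each conclusion below holds with probability at least $1-\delta$.*

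*(i) Suppose $K(x,x)\le1$ and $\mathcal N(\lambda)\le C_0\lambda^{-s}$ with $0<s\le1$. There is $C=C(R,C_0)$ such that, if $\lambda\in(0,1]$ satisfies*

$$\sum_{l=1}^k\frac1{\lambda^{2r-1}+|\nu_l|^2}\ge C\lambda^{-2r-s}\log\frac{e\log(e/\lambda)}{\delta},$$

*then $\|f_{\hat g}-f_\rho\|_\rho\le C\lambda^r$.*

*(ii) Suppose $\mathcal H_K$ has dimension $d$ and (10) holds with $\kappa_t=\kappa$. Let $0<\tau\le R$ and $T=\lceil\log_2(2R/\tau)\rceil$. If at least*

$$C\kappa^2d\,\big(T+\sigma_0^2/\tau^2\big)\log(eT/\delta)$$

*nodes have $|\nu_l|\le\sigma_0$, where $\sigma_0\geq0$ and $C$ is absolute, then $\|f_{\hat g}-f_\rho\|_\rho\le\sqrt2\,\tau$.*

The numbers $T,\lambda,\tau,\sigma_0$ are not inputs of the algorithm. Up to an iterated logarithm, part (i) gives the rate $n^{-r/(2r+s)}$ with $n=\sum_l(1+|\nu_l|^2)^{-1}$.

### 2.4. Optimality and the number of labels per node

Let $\rho_{\mathcal X}$ be uniform on $[0,1]^d$. In the *Gaussian model*, the $\epsilon_{l,i}$ are independent with distributions $N(b_l,\sigma_l^2)$. Probabilities now refer to both the inputs and the noise.

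**Theorem 2.8** *For every $k$ and every $\sigma\in[0,\infty)^k$, the following hold in the Gaussian model.*

*(i) Let $m\in\{2,3,4\}$. Every estimator $\hat f$, even one that knows all $b_l$ and $\sigma_l$, satisfies*

$$\sup_{g^*\in\mathcal C^\beta}\operatorname{Prob}\{\|\hat f-f_\rho\|_\infty\ge c\,\tau(\sigma)\}\ge\tfrac12 .$$

*(ii) Let $m=4$. For every $g^*\in\mathcal C^\beta$ and all offsets $b_l$, one-pass DMEE with $\delta=0.05$ satisfies $\|f_{\hat g}-f_\rho\|_\infty\le C\tau(\sigma)$ with probability at least $0.9$.*

When $\sigma$ is known, the rate $\tau(\sigma)$ is attainable for $m=2,3$ as well (Remark 6.2). When $\sigma$ is unknown, it is not.

**Theorem 2.9** *Let $m\in\{2,3\}$ and let $k$ be large. For every estimator $\hat f$ there are $g^*\in\mathcal C^\beta$ and a Gaussian model $(b,\sigma)$ in which, with probability at least $1/2$,*

$$\|\hat f-f_\rho\|_\infty\ge\begin{cases}c\,(\log k)^{\beta/(2\beta+d)}\,\tau(\sigma),&m=3,\\ c,&m=2.\end{cases}$$

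*For $m=2$, this list $\sigma$ has $\tau(\sigma)\le C(k^{-1/4}\log k)^{\beta/(2\beta+d)}$.*

The estimator in Theorem 2.9 may pool all the data and use unlimited computation.

## 3. Discussion and comparison with other works

Guo, Hu and Wu (2020) obtain the exponent $r/(2r+s)$, which is the minimax exponent of kernel regression (Caponnetto and De Vito, 2007), for identically distributed data with subexponential labels. Corollary 2.7(i) gives this exponent with no distributional condition on the noise, and replaces the sample size by the total precision of the nodes. Here the bandwidth does not grow, so the algorithm is not a perturbation of least squares. Fan et al. (2016) prove consistency of MEE with a vanishing bandwidth when the noise is independent of the input, but for a single noise density.

The threshold has a simple explanation. With $m$ labels, $V$ has dimension $m-1$, and

$$\text{Laplacian of }H_h=\frac{(m-1)h^2+(m-3)|z|^2}{(h^2+|z|^2)^2},\qquad |\nabla H_h|^2=\frac{|z|^2}{(h^2+|z|^2)^2}.$$

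Averaging over the inputs turns the Hessian into the Laplacian, which measures the signal a node supplies. The squared gradient measures its variance. The first dominates the second at *every* noise vector exactly when $m\ge4$. The same property of dimension three underlies Stein's phenomenon (Brown, 1971; Stein, 1981).

For Gaussian data, sums of logarithms of residual sums of squares are classical. They arise in estimating a common mean from groups with unknown variances, where the special role of three observations per group goes back to Bartlett (1936) and Neyman and Scott (1948). Carroll and Cline (1988) give an asymptotic theory of regression with weights estimated from replicates.

The closest finite-sample results concern a common mean of spherical Gaussians with unknown variances. Chierichetti et al. (2014) nearly match the known-variance rate in logarithmic dimension, and Compton and Valiant (2024) match it up to logarithms in dimension two. See Han et al. (2026) for an empirical Bayes approach in dimension one. These arguments use the distribution of the noise. Ours use only the randomness of the inputs, which is why they apply to arbitrary noise. Theorem 2.9 shows that in our regression problem a logarithmic loss is unavoidable when the centered noise is two-dimensional.

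Regression with one label per source is much harder. Suppose $n$ of $k$ labels are reliable. For linear regression in dimension $d$ with symmetric unimodal noise, Compton and Schramm (2026) show that the threshold for small error is $n\approx d^{3/4}k^{1/4}$, up to logarithms. For arbitrary noise independent of the inputs, with a reliable fraction $\alpha$, the known efficient algorithms use $k\gtrsim d/\alpha^2$ samples (d'Orsi et al., 2021). Diakonikolas et al. (2025) give evidence that the factor $\alpha^{-2}$ is computationally necessary even when the reliable labels are exact. By Corollary 2.7(ii), these barriers disappear when reliable labels come in groups of four: $n\gtrsim d$, that is, $k\gtrsim d/\alpha$, suffices up to logarithmic factors.

Two devices are borrowed. The min–max aggregation of bounded tests in Definition 2.1 is that of $\rho$-estimation (Baraud et al., 2017). The new ingredients there are the test (4) and its validity for every noise vector. The median in Definition 2.4 is a standard way to increase confidence; see Hsu and Sabato (2016).

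Some questions remain open. We do not treat noise that depends on the individual inputs, nor general pairwise kernels or the range $r<1/2$, all of which Guo, Hu and Wu allow. Optimality up to constants for every list of noise levels is proved only for Hölder classes. We do not claim that the loss for $m=3$ in Theorem 2.9 is sharp.

## 4. Estimates in one-round learning

Fix $\nu\in V$ and $h\ge0$. Put $S^2=h^2+|\nu|^2$ and $\ell(U)=|U|^2/(|U|^2+S^2)$. All constants in this section are absolute.

### 4.1. Averages over permutations

**Lemma 4.1** *If $U$ is an exchangeable random vector in $V$, then $\mathbb E\,\Gamma(\nu+U,\nu)\ge\frac1{18}\mathbb E\,\ell(U)$.*

**Proof.** If $S=0$, then $\Gamma(U,0)=\ell(U)/2$. Let $S>0$. By conditioning, we may assume that $U$ is a uniformly random permutation of a fixed $u\in V$. Then $\mathbb EU=0$. The matrix $\mathbb EUU^\top$ is invariant under permutations, annihilates constant vectors and has trace $|u|^2$. Hence it equals $|u|^2\Pi/3$.

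Put $Y=2\langle\nu,U\rangle$ and $F=2S^2+2|u|^2$. Then

$$\Gamma(\nu+U,\nu)=1-\frac{F-|u|^2}{F+Y},\qquad \frac1{F+Y}=\frac1F-\frac Y{F^2}+\frac{Y^2}{F^2(F+Y)}.$$

We have $\mathbb EY=0$, $\mathbb EY^2=\frac43|\nu|^2|u|^2$ and

$$F+Y=2S^2+2|U+\nu/2|^2-\tfrac12|\nu|^2\ge\tfrac32S^2 .$$

Thus $\mathbb E[Y^2/(F+Y)]\le\frac89|u|^2$, and

$$\mathbb E\,\Gamma(\nu+U,\nu)\ge\frac{|u|^2}F-\frac89\cdot\frac{|u|^2}F=\frac{\ell(u)}{18}.\qquad\blacksquare$$

**Lemma 4.2** *Let $U$ and $U'$ be exchangeable random vectors in $V$, and let $Z=\Gamma(\nu+U,\nu+U')$. Then $|Z|\le1$,*

$$Z^2\le C\big(\ell(U)+\ell(U')\big),\qquad \mathbb EZ\ge\tfrac1{36}\mathbb E\ell(U)-C\,\mathbb E\ell(U').$$

**Proof.** The bound $|Z|\le1$ is clear. If $S=0$, then $\ell(U)=\mathbf 1\{U\neq0\}$ and $|Z-\Gamma(U,0)|\le2\ell(U')$, and the claims follow.

Let $S>0$ and $\mu(U)=\min\{1,|U|/S\}$, so that $\mu^2\le2\ell$. As a function of $(z,z',h)$, the test $\Gamma$ is homogeneous of degree zero and smooth away from the origin. On the convex set $\{(z,z'):|z'-\nu|\le S/4\}$ we have $|(z,z',h)|\ge3S/4$. The first and second derivatives of $\Gamma$ are therefore bounded there by $C/S$ and $C/S^2$.

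Since $\Gamma(\nu,\nu)=0$ and $|Z|\le1$, we get $|Z|\le C(\mu(U)+\mu(U'))$ when $|U'|\le S/4$. This is trivial when $|U'|>S/4$. The bound on $Z^2$ follows.

Let $v=\nabla_{z'}\Gamma(\nu,\nu)$. We claim that

$$\big|Z-\Gamma(\nu+U,\nu)-\langle v,U'\rangle\mathbf 1\{|U'|\le S/4\}\big|\le C\mu(U')^2+C\mu(U)\mu(U'). \tag{13}$$

If $|U'|>S/4$, the left side is at most $2\le 32\mu(U')^2$. Otherwise (13) follows from Taylor's formula in $z'$ and the bound $|\nabla_{z'}\Gamma(\nu+U,\nu)-v|\le C\mu(U)/S$.

The term containing $v$ has mean zero by exchangeability. The right side of (13) is at most $\ell(U)/36+C\ell(U')$. Now take expectations and apply Lemma 4.1. ∎

### 4.2. Proof of the oracle inequalities

**Proof of Theorem 2.2.** Let $g^\circ$ minimize $\mathcal D$ over $\mathcal H$, and first consider the uncorrupted data. For $0<\eta\le1$ and $|Z|\le1$ we have $e^{-\eta Z}\le1-\eta Z+\eta^2Z^2$. Lemma 4.2 and the independence of the nodes give, for a small absolute constant $\eta$,

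$$\log\mathbb E\,e^{-\eta\Lambda(g,g^\circ)}\le-\frac\eta{72}\mathcal D(g)+C\eta\,\mathcal D(g^\circ).$$

Replacing $k_0$ nodes changes each value of $\Lambda$ by at most $2k_0$. By Markov's inequality and a union bound, with probability at least $1-\delta$ the observed values satisfy

$$\Lambda(g,g^\circ)\ge\frac{\mathcal D(g)}{72}-E\quad\text{for all }g\in\mathcal H,\qquad E=C\Big(\mathcal D(g^\circ)+\log\frac{|\mathcal H|}\delta\Big)+2k_0 .$$

Since $\Lambda$ is antisymmetric, $\max_g\Lambda(g^\circ,g)\le E$. Consequently

$$\frac{\mathcal D(\hat g)}{72}-E\le\Lambda(\hat g,g^\circ)\le\max_g\Lambda(\hat g,g)\le\max_g\Lambda(g^\circ,g)\le E.\qquad\blacksquare$$

**Proof of Corollary 2.3.** Put $W=\sum_l(h^2+|\nu_l|^2)^{-1}$. Since $\mathbb E|U_l(g)|^2=\frac32\|f_g-f_\rho\|_\rho^2$, we have $\mathcal D(g)\le\frac32W\|f_g-f_\rho\|_\rho^2$. Also $|U_l(g)|^2\ge\frac12(f_g-f_\rho)^2(x_{l,1},x_{l,2})$, and $\ell$ is increasing in $|U|$. Hence

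$$\mathcal D(g)\ge\tfrac13W\big\|\min\{|f_g-f_\rho|,h\}\big\|_\rho^2 .$$

Insert both bounds in (5). ∎

## 5. Estimates in one-pass learning

In Sections 5.1 and 5.2, constants are absolute. In particular, they do not depend on $A$.

### 5.1. Bounds for a single node

The Jacobian of $\psi$ at $\nu$, viewed as a $4\times4$ matrix, is $\psi'(\nu)=w(\nu)\Pi-2w(\nu)^2\nu\nu^\top$. It annihilates constant vectors, has norm at most $w(\nu)$, and has trace $a(\nu)$.

**Lemma 5.1** *For $\nu,U\in V$ and $h>0$,*

$$\begin{aligned}w(\nu+U)&\le2w(\nu)(1+|U|^2/h^2),\\ |w(\nu+U)-w(\nu)|+|a(\nu+U)-a(\nu)|&\le Cw(\nu)(|U|/h+|U|^2/h^2),\\ |\psi(\nu+U)-\psi(\nu)-\psi'(\nu)U|&\le Cw(\nu)|U|^2/h.\end{aligned}$$

**Proof.** The first bound follows from $|\nu|^2\le2|\nu+U|^2+2|U|^2$. Put $S=w(\nu)^{-1/2}\ge h$.

Suppose $|U|\le S/2$. By homogeneity in $(z,h)$, the first derivatives of $w$ and $a$ and the second derivatives of $\psi$ are at most $CS^{-3}\le Cw(\nu)/h$ on the segment from $\nu$ to $\nu+U$. This gives the other two bounds.

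Suppose $|U|>S/2$, so that $|U|>h/2$. The second bound follows from the first and $a\le3w$. Since $|\psi|\le1/(2h)$, the left side of the third is at most $1/h+w(\nu)|U|\le6w(\nu)|U|^2/h$. ∎

Fix a stage and drop its index. For the current iterate $g$ and a feature map $\varphi$, write

$$\Delta=\overline{g^*-g},\qquad \bar\varphi=\varphi-\mathbb E\varphi(X),\qquad \theta_\varphi=\mathbb E[\Delta\bar\varphi].$$

We call $(g,\varphi)$ *admissible* if, for all unit vectors $v$,

$$\begin{gathered}\mathbb E\Delta^2\le\tau^2,\qquad \|\theta_\varphi\|\le\tau,\qquad \mathbb E\|\bar\varphi\|^2\le N,\qquad \mathbb E[\Delta^2\|\bar\varphi\|^2]\le\kappa^2\tau^2N,\\ \mathbb E|\langle v,\bar\varphi\rangle|\le1,\qquad \mathbb E[\Delta^2|\langle v,\bar\varphi\rangle|]\le\kappa\tau^2 .\end{gathered} \tag{14}$$

**Lemma 5.2** *Let $(g,\varphi)$ be fixed and admissible, and let $h=A\kappa\tau$. For a node with centered noise $\nu$, error vector $z$ and message $\xi$,*

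$$\mathbb E|w(z)-w(\nu)|+\mathbb E|a(z)-a(\nu)|\le\frac{Cw(\nu)}A,$$

$$\|\mathbb E\xi-a(\nu)\theta_\varphi\|\le\frac{Cw(\nu)\tau}A,\qquad \mathbb E\|\xi\|^2\le Cw(\nu)N.$$

**Proof.** Let $\Delta_i,\bar\varphi_i$ be the values at the $i$-th input. Then $z=\nu+U$, with $U=\Pi(\Delta_i)_i$ and $|U|^2\le\sum_j\Delta_j^2$. The first bound follows from Lemma 5.1 and $\mathbb E|U|^2/h^2\le4/A^2$.

The coordinates of $\psi$ sum to zero, so $\xi=\sum_i\psi_i(z)\bar\varphi_i$. Expand $\psi(z)$ around $\nu$. The constant term contributes mean zero. By the independence of the inputs, the linear term contributes

$$\sum_{i,j}\psi'(\nu)_{ij}\,\mathbb E[\Delta_j\bar\varphi_i]=a(\nu)\theta_\varphi .$$

In any unit direction $v$, the remainder contributes at most

$$\frac{Cw(\nu)}h\sum_{i,j}\mathbb E\big[\Delta_j^2|\langle v,\bar\varphi_i\rangle|\big]\le\frac{Cw(\nu)\kappa\tau^2}h=\frac{Cw(\nu)\tau}A .$$

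This proves the second bound. Finally, $|\psi|^2\le w$ and Lemma 5.1 give

$$\|\xi\|^2\le2w(\nu)\Big(1+h^{-2}\sum_j\Delta_j^2\Big)\sum_i\|\bar\varphi_i\|^2 ,$$

and the third bound follows from (14). ∎

### 5.2. Bounds for batches and stages

Given the order of the nodes, each batch starts at a stopping time. Conditionally on the past, the inputs of the unvisited nodes are therefore still independent with distribution $\rho_{\mathcal X}$.

**Lemma 5.3** *There are absolute constants $A_0,C_1$ with the following property. Let $A\ge A_0$, and condition on the order and on the past at the start of a batch. If $(g,\varphi)$ is admissible, the probability that the batch closes with an estimate farther than $C_1\tau/A$ from $\theta_\varphi$ is at most $1/10$.*

**Proof.** Number the unvisited nodes in order, and define $z_l,\xi_l$ for all of them using $g$. Let $n$ be the first index with $\sum_{l\le n}w(\nu_l)\ge2B$, or the last index if there is none. Under the conditioning, $n$ is deterministic. Since $w\le h^{-2}\le B$, we have $\sum_{l\le n}w(\nu_l)\le3B$.

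By Lemma 5.2, Markov's inequality and Lemma A.2, with probability at least $9/10$ both

$$\sum_{l\le n}\big(|w(z_l)-w(\nu_l)|+|a(z_l)-a(\nu_l)|\big)\le\frac{CB}A\le B$$

and

$$\max_{j\le n}\Big\|\sum_{l\le j}(\xi_l-\mathbb E\xi_l)\Big\|\le C\sqrt{BN}=\frac{CB\tau}A$$

hold, provided $A_0$ is large. On this event, if the batch closes, it does so at some $j\le n$. With all sums over $l\le j$,

$$\sum\xi_l-\theta_\varphi\sum a(z_l)=\sum(\xi_l-\mathbb E\xi_l)+\sum\big(\mathbb E\xi_l-a(\nu_l)\theta_\varphi\big)+\theta_\varphi\sum\big(a(\nu_l)-a(z_l)\big).$$

Each of the three terms has norm at most $CB\tau/A$. Divide by $\sum a(z_l)\ge\sum w(z_l)\ge B$. ∎

We enlarge $A_0\ge2$ so that Lemma 5.2 also gives $\mathbb Ew(z)\ge w(\nu)/2$.

**Proposition 5.4** *Let $A\ge A_0$, and let $(P_t)$ be properties of the iterates $g_t$ such that $(P_0)$ holds. Assume the following.*

*(a) $(P_t)$ implies that $(g_t,\varphi)$ is admissible for every feature map of stage $t$.*

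*(b) Outside an event of probability at most $\delta_t$, the property $(P_{t+1})$ holds whenever $(P_t)$ holds, stage $t$ is completed, and $\|\hat\theta_\varphi-\theta_\varphi\|\le3C_1\tau_t/A$ for all its feature maps.*

*Suppose that*

$$\sum_{t<T}\frac{16\,n_t}{\Phi(h_t)}\le1. \tag{15}$$

*Then, with probability at least $1-\delta$, at least $T$ stages are completed and every computed iterate $g_t$ satisfies $(P_t)$.*

**Proof.** *Accuracy.* Suppose $(P_t)$ holds and fix $\varphi$. By Lemma 5.3, the probability that at least half of the $J_t$ batches close with an error above $C_1\tau_t/A$ is at most

$$2^{J_t}10^{-J_t/2}\le e^{-J_t/3}\le\delta_t/(2M_t).$$

Otherwise, if the stage is completed, more than half of the estimates are accurate. The ball defining the median then has radius at most $2C_1\tau_t/A$ and contains an accurate estimate. Hence $\|\hat\theta_\varphi-\theta_\varphi\|\le3C_1\tau_t/A$. The failure probability, summed over all $\varphi$, is at most $\delta_t/2$.

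*Progress.* Generate the order by giving the nodes independent uniform arrival times in $[0,1]$. By (15), there are consecutive intervals $I_0,\dots,I_{T-1}$ in $[0,1]$ of lengths $16n_t/\Phi(h_t)$. Use $h=h_t$ in $w$. The sum of $h_t^2w(\nu_l)$ over the nodes arriving in $I_t$ has mean $16n_t$. By Lemma A.1, it is at least $8n_t$ except with probability $e^{-2n_t}$.

Condition on arrival times for which these bounds hold. Suppose that stage $t$ starts with $(P_t)$ true and with no node of $I_t$ visited. Given the past, the variables $h_t^2w(z_l(g_t))$, for $l$ arriving in $I_t$, are independent and lie in $[0,1]$. Their sum has mean at least $4n_t$, so it is at least $2n_t$ except with probability $e^{-n_t/2}$.

The sum of these variables over any one batch is less than $B_th_t^2+1\le2B_th_t^2$. Over a stage it is therefore less than $2n_t$. Thus stage $t$ is completed by the end of $I_t$, and no node of $I_{t+1}$ has been visited.

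Since $n_t\ge16J_t$, we have $e^{-2n_t}+e^{-n_t/2}\le\delta_t/2$. Including the events in (b), the total failure probability is at most $2\sum_t\delta_t=\delta$. Outside these events, both conclusions follow by induction on $t$. ∎

### 5.3. Proof of learning rates in supervised learning

**Proof of Theorem 2.5.** Let $(P_t)$ state that $\|f_{g_t}-f_\rho\|_\infty\le\tau_t$ and that $g_t$ is a polynomial of degree less than $\beta$ on each cube of stage $t$. Clearly $(P_0)$ holds. Under $(P_t)$ we have $|\Delta|\le\tau_t$. The normalization of $\varphi_Q$ gives $\mathbb E\|\bar\varphi_Q\|\le1$ and $\mathbb E\|\bar\varphi_Q\|^2\le M_t$. Hence (14) holds with $\kappa=1$.

We verify (b), with constants independent of $A$. The eigenvalues of $G_Q=\mathbb E[\varphi_Qv_Q^\top]$ lie between two positive constants. Each entry of $\varphi_Qv_Q^\top$ is bounded by $M_t$ and has second moment at most $M_t$. By Bernstein's inequality, the probability that the stage is completed and $\|\hat G_Q-G_Q\|>1/A$ for some $Q$ is at most

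$$CM_t\exp\big(-cn_t/(A^2M_t)\big)=CM_te^{-cA^2J_t}\le\delta_t$$

when $A$ is large. Outside this event, the assumptions in (b) give

$$\big|\hat G_Q^{-1}\hat\theta_{\varphi_Q}-G_Q^{-1}\theta_{\varphi_Q}\big|\le C\tau_t/A .$$

Let $\mathcal P$ be the $L^2(\rho_{\mathcal X})$ projection onto the piecewise polynomials of stage $t$. Then $\mathcal P\Delta=\sum_Qv_Q^\top G_Q^{-1}\theta_{\varphi_Q}$. The operator $\mathcal P$ has norm at most $C$ for the supremum norm, and it fixes $g_t$ and the constants. Taylor's formula on each cube gives

$$\|\Delta-\mathcal P\Delta\|_\infty=\|g^*-\mathcal Pg^*\|_\infty\le C\tau_t/A .$$

Therefore $\|\Delta-(g_{t+1}-g_t)\|_\infty\le C\tau_t/A$. The function on the left differs from $g^*-g_{t+1}$ by a constant. Since the partitions are nested, $(P_{t+1})$ follows for large $A$. Fix such an $A$.

Write $\tau=\tau(|\nu|)$. If $\tau=1$, apply Proposition 5.4 with $T=0$. Otherwise $\Phi(\tau)\ge\tau^{-\gamma}\log(e/\tau)$. Put $\vartheta=C'\tau\log^{1/\gamma}(e/\delta)$ with $C'\ge1$, and let $T$ be the first index with $\tau_T\le\vartheta$. For $t<T$ we have $h_t\ge\tau_t>\tau$, so

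$$\Phi(h_t)\ge\Phi(\tau),\qquad n_t\le C\tau_t^{-\gamma}\log(e/\tau)\log(e/\delta).$$

Summing a geometric series, the left side of (15) is at most $C(\tau/\vartheta)^\gamma\log(e/\delta)=C(C')^{-\gamma}$. This is at most one for large $C'$. By Proposition 5.4, the output has error at most $\tau_T\le\vartheta$ with probability at least $1-\delta$. ∎

### 5.4. Proof of learning rates in semi-supervised learning

**Proof of Theorem 2.6.** Let $(P_t)$ state that $\|g_t-g^*\|_{\lambda_t}\le\tau_t$. It holds for $t=0$, because $\lambda_0\le1$ and $\|g^*\|_K\le R$. Assume $(P_t)$ and drop the index $t$ from the parameters.

For a unit vector $v$ we have $\langle v,\bar\varphi\rangle_K=\bar f$, where $f=(2S)^{-1/2}v$. By (11), $\operatorname{Var}f\le\|f\|_\lambda^2\le1$. By (10), $\mathbb E[\Delta^2\bar f^2]\le\kappa^2\tau^2\operatorname{Var}f$. Summing over an orthonormal basis of vectors $v$ gives

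$$\mathbb E\|\bar\varphi\|^2=\operatorname{Trace}((2S)^{-1}L)\le N,\qquad \mathbb E[\Delta^2\|\bar\varphi\|^2]\le\kappa^2\tau^2N .$$

The other conditions in (14) follow from $\mathbb E\Delta^2\le\tau^2$ and the Cauchy–Schwarz inequality. This proves (a).

Let $g_\lambda=(L+\lambda I)^{-1}Lg^*$. By (9),

$$\|g_\lambda-g^*\|_\lambda=\lambda\|(L+\lambda I)^{-1/2}L^{r-1/2}u^*\|_K\le R\lambda^r=\tau/8 .$$

Since $\theta_\varphi=(2S)^{-1/2}L(g^*-g_t)$, the update satisfies

$$g_{t+1}-g_\lambda=\big(I-S^{-1}(L+\lambda I)\big)(g_t-g_\lambda)+2(2S)^{-1/2}(\hat\theta_\varphi-\theta_\varphi).$$

By (11), the first operator has norm at most $1/9$ with respect to $\|\cdot\|_\lambda$. Under the assumptions in (b), with $A\ge\max\{A_0,24C_1\}$,

$$\|g_{t+1}-g^*\|_\lambda\le\frac\tau8+\frac19\cdot\frac{9\tau}8+\frac{6C_1\tau}A\le\frac\tau2 .$$

Since $\lambda_{t+1}\le\lambda_t$, this proves (b).

Finally, $\Phi(h_t)\ge\Phi(\kappa_t\tau_t)$ and $J_t\le C\log(e(T+1)/\delta)$ for $t<T$. Thus (12) implies (15). The conclusion follows from Proposition 5.4 and $\|f_g-f_\rho\|_\rho\le\sqrt2\|g-g^*\|_\lambda$. ∎

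**Proof of Corollary 2.7.** For (i), take $\kappa_t=2\lambda_t^{-1/2}$ and $N_t=\max\{1,C_0\}\lambda_t^{-s}$. Let $T\le C\log(e/\lambda)$ be the first index with $\lambda_T\le\lambda$. For $t<T$ we have $\kappa_t\tau_t=16R\lambda_t^{r-1/2}\ge16R\lambda^{r-1/2}$. Since $\Phi(bu)\ge\min\{1,b^2\}\Phi(u)$ for $b,u>0$, the left side of (12) is at most

$$\frac{C\lambda^{-1-s}}{\Phi(\lambda^{r-1/2})}=\frac{C\lambda^{-2r-s}}{\sum_l(\lambda^{2r-1}+|\nu_l|^2)^{-1}} .$$

So (12) holds, and $\tau_T\le8R\lambda^r$.

For (ii), take $N_t=d$. If $n$ nodes have $|\nu_l|\le\sigma_0$, then $1/\Phi(\kappa\tau_t)\le(1+\sigma_0^2/\tau_t^2)/n$. Since $\tau_t>\tau$ for $t<T$, the left side of (12) is at most $\kappa^2d(T+2\sigma_0^2/\tau^2)/n$. So (12) holds, and $\tau_T\le\tau$. ∎

## 6. Estimates from below

We use the standard bump construction (Tsybakov, 2009). Let $M$ be a $d$-th power of an integer, and divide $[0,1]^d$ into $M$ equal cubes. Rescaling one smooth nonnegative bump gives functions $\phi_1,\dots,\phi_M$, supported in the interiors of the cubes, with height $\omega=c_1M^{-1/\gamma}$. For a small constant $c_1\le1$, the sum of any subset of them belongs to $\mathcal C^\beta$. Distinct sums $g,g'$ satisfy $\|f_g-f_{g'}\|_\infty\ge\omega$. An estimator with error below $\omega/2$ therefore identifies the subset.

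### 6.1. The rate of the oracle

**Proof of Theorem 2.8.** (i) We may subtract the known offsets. Write $\tau=\tau(\sigma)$. By continuity, $\Phi_\sigma(\tau)\le\tau^{-\gamma}\log(e/\tau)$. For a large constant $D$, take $M=\lceil(D/\tau)^{1/\beta}\rceil^d$, so that $c\tau\le\omega\le\tau$. Include each bump in $g^*$ independently with probability $1/2$.

Put $a_l=1-\exp(-\omega^2/(4\sigma_l^2))$, with $a_l=1$ if $\sigma_l=0$. Then $a_l\le2\tau^2/(\tau^2+\sigma_l^2)$. Let $Y_j$ be the product of $1-a_l$ over all $(l,i)$ with $x_{l,i}$ in cube $j$.

Given the inputs, the cubes pose independent Gaussian testing problems. The squared Hellinger affinity in cube $j$ is at least $Y_j$, so the Bayes error there is at least $Y_j/4$. The conditional probability of identifying the whole subset is thus at most $\exp(-\sum_jY_j/4)$.

For $j\ne j'$,

$$\mathbb EY_j=\prod_l(1-a_l/M)^m,\qquad \mathbb E[Y_jY_{j'}]=\prod_l(1-2a_l/M)^m\le(\mathbb EY_j)^2 .$$

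Hence $\sum_jY_j$ has variance at most its mean $\mu$. Using $1-x\ge e^{-2x}$ for $0\le x\le1/2$,

$$\mu\ge M\exp\big(-16\Phi_\sigma(\tau)/M\big)\ge(D/\tau)^\gamma(\tau/e)^{16D^{-\gamma}}\ge(D/e)^\gamma$$

once $16D^{-\gamma}\le\gamma$. By Chebyshev's inequality, the probability of identification is at most $4/\mu+e^{-\mu/8}$. This is less than $1/2$ for large $D$.

(ii) We have $\mathbb E|\nu_l|^2=3\sigma_l^2$, so Jensen's inequality gives $\mathbb E\Phi(\tau)\ge\Phi_\sigma(\tau)/3$. Suppose $\tau$ is below a small constant. Then $\Phi_\sigma(\tau)\ge\tau^{-\gamma}\log(e/\tau)$ is large, and Lemma A.1 gives $\Phi(\tau)\ge\Phi_\sigma(\tau)/6$ with probability at least $0.95$. On this event $\tau(|\nu|)\le6^{1/\gamma}\tau$. If $\tau$ exceeds that constant, then $\tau(|\nu|)\le1\le C\tau$ always. Apply Theorem 2.5 conditionally on the noise. ∎

### 6.2. Two or three labels per node

**Lemma 6.1** *Let $m\in\{2,3\}$. Let $\sigma_1$ be a positive random variable, and let $q$ be the density of $\sigma_1Z$, where $Z$ is an independent standard Gaussian vector in $\mathbb R^{m-1}$. Suppose that $|\nabla\log q|\le2$, and that $n,n'\ge12$ satisfy*

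$$k\int\frac{|\nabla q|^2}{q}\le n,\qquad k\,\mathbb E\frac1{1+\sigma_1^2}\ge2n' .$$

*Then for every estimator there are $g^*\in\mathcal C^\beta$ and a Gaussian model $(b,\sigma)$ with*

$$\tau(\sigma)\le C\Big(\frac{\log n'}{n'}\Big)^{\frac\beta{2\beta+d}},\qquad \operatorname{Prob}\Big\{\|\hat f-f_\rho\|_\infty\ge c\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+d}}\Big\}\ge\frac12 .$$

**Proof.** For a large constant $D$, take $M=\lceil(Dn/\log n)^{1/(2\beta+d)}\rceil^d$, so that $\omega\ge c(\log n/n)^{\beta/(2\beta+d)}$. Draw $g^*$ uniformly from $\phi_1,\dots,\phi_M$. Independently, draw the $\sigma_l$ as independent copies of $\sigma_1$, and draw the $b_l$ independently from $N(0,\Omega^2)$.

First suppose that only the inputs and the centered labels $\Pi y_l$ are observed. Identify $V$ with $\mathbb R^{m-1}$. The $\nu_l$ are then independent with density $q$. For $|u|\le2$ and $0\le t\le1$ we have $q(z)\ge e^{-4}q(z-tu)$, so

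$$\int\frac{(q(z-u)-q(z))^2}{q(z)}dz\le|u|^2\int_0^1\!\!\int\frac{|\nabla q(z-tu)|^2}{q(z)}\,dz\,dt\le e^4|u|^2\frac nk .$$

Under $g^*=\phi_j$, the shift $u$ at one node satisfies $|u|\le2$ and $\mathbb E|u|^2\le3\omega^2/M$. The Kullback–Leibler divergence from the model with $g^*=0$ is therefore at most $Cn\omega^2/M\le C(\log n)/D$, with $C$ independent of $D$. Moreover,

$$\log M\ge\frac d{2\beta+d}\Big(\log D+\frac12\log n\Big).$$

By Fano's inequality, for large $D$, every randomized estimator based on these observations has error at least $\omega/2$ with probability at least $0.9$.

The remaining observations are the label means of the nodes. Given all variables except the offsets, these are independent $N(0,\Omega^2)$ variables shifted by amounts that do not depend on $\Omega$. Removing the shifts changes the joint law by a total variation distance that tends to zero as $\Omega\to\infty$, by dominated convergence. For large $\Omega$, the full data therefore still give error at least $\omega/2$ with probability at least $0.85$.

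By Lemma A.1, $\Phi_\sigma(1)\ge n'$ with probability at least $1-e^{-3}>0.95$. Hence some realization $(g^*,b,\sigma)$ has $\Phi_\sigma(1)\ge n'$ and conditional error probability at least $1/2$. For this list, $\Phi_\sigma(t)\ge n't^2$ on $(0,1]$, which gives the stated bound on $\tau(\sigma)$. ∎

**Proof of Theorem 2.9.** *The case $m=3$.* Put $P=\sqrt k$ and $\ell=\log P$. For $z\in\mathbb R^2$ define

$$u(z)=\log\frac{P+|z|^2}{1+|z|^2}=\int_1^P\frac{db}{b+|z|^2}=\int_0^\infty e^{-t|z|^2}\,\frac{e^{-t}-e^{-Pt}}t\,dt .$$

Let $q=u^2/I$, where $I=\int u^2$. We have $u(z)\le\log(1+P/|z|^2)$ everywhere and $u(z)\ge c$ for $|z|^2\le P$. Hence $I\asymp P$.

The last representation shows that $q$ is a scale mixture of centered spherical Gaussians, and this defines $\sigma_1$. The middle one gives $|\nabla u|\le u$, so $|\nabla\log q|\le2$. Substituting $v=|z|^2$,

$$\int\frac{|\nabla q|^2}q=\frac{16\pi}I\int_0^\infty v\Big(\frac1{1+v}-\frac1{P+v}\Big)^2dv\le\frac{16\pi}I\int_0^\infty\Big(\frac1{1+v}-\frac1{P+v}\Big)dv=\frac{16\pi\ell}I .$$

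With $p=\sigma_1^{-2}$, we have $2\pi q(z)=\mathbb E[pe^{-p|z|^2/2}]$. The value and the derivative in $|z|^2$ at zero give $\mathbb Ep=2\pi\ell^2/I$ and $\mathbb Ep^2\le8\pi\ell/I$. For $\ell\ge8$,

$$\mathbb E\frac1{1+\sigma_1^2}\ge\mathbb Ep-\mathbb Ep^2\ge\frac{\pi\ell^2}I .$$

Lemma 6.1 thus applies with $n\asymp\sqrt k\log k$ and $n'\asymp\sqrt k\log^2k$. The ratio of its two rates is of order $(\log k)^{\beta/(2\beta+d)}$.

*The case $m=2$.* Let $q_P(z)=P/(\pi(P^2+z^2))$ be the Cauchy density of scale $P$. It is a Gaussian scale mixture, and $|q_P'|\le q_P/P$. Take $q=\alpha q_1+(1-\alpha)q_P$ with $\alpha=k^{-3/4}$ and $P=\sqrt k$. Then $|q'|\le q$. Since $q_P\ge q_1/P$,

$$\int\frac{q'^2}q\le\frac{2\alpha^2}{1-\alpha}\int\frac{q_1'^2}{q_P}+2\int\frac{q_P'^2}{q_P}\le C(\alpha^2P+P^{-2})\le\frac Ck .$$

The first mixture component gives $\mathbb E(1+\sigma_1^2)^{-1}\ge c\alpha$. Apply Lemma 6.1 with $n$ constant and $n'\asymp k^{1/4}$. ∎

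**Remark 6.2** *Suppose $\sigma$ is known, the offsets are unknown, and $m\in\{2,3\}$. At node $l$, replace $w(z),\psi(z),a(z)$ by $w_l,\ w_lz,\ (m-1)w_l$, where $w_l=(h^2+\sigma_l^2)^{-1}$. Take expectations over the Gaussian noise as well. The first two errors in Lemma 5.2 then vanish, and $\mathbb E\|\xi_l\|^2\le Cw_l^2(\sigma_l^2+h^2)N=Cw_lN$. Sections 5.2 and 5.3 apply with $\Phi_\sigma$ in place of $\Phi$ and give the rate $\tau(\sigma)$. The losses in Theorem 2.9 are therefore caused by not knowing the noise levels.*

## Appendix A. Concentration inequalities

The following results are classical. The first is the multiplicative Chernoff bound. The second is Doob's inequality applied to the squared norms of the partial sums.

**Lemma A.1** *If $Z$ is a sum of independent random variables in $[0,1]$ and $\mathbb EZ\ge\mu$, then $\operatorname{Prob}\{Z<\mu/2\}\le e^{-\mu/8}$.*

**Lemma A.2** *If $\zeta_1,\dots,\zeta_n$ are independent centered random vectors in a separable Hilbert space, then for every $x>0$,*

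$$\operatorname{Prob}\Big\{\max_{j\le n}\Big\|\sum_{l\le j}\zeta_l\Big\|\ge x\Big\}\le x^{-2}\sum_{l\le n}\mathbb E\|\zeta_l\|^2 .$$
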